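# Semidefinite formulations of the rank-one tensor trust-region model in four or more variables need size polynomial in 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical trust-region subproblem is equivalent to a small semidefinite program whose feasible region does not depend on the data. This paper shows that a single rank-one tensor term destroys this property, even approximately. We consider the tensor trust-region model of Wang and Liu in n ≥ 4 variables, with normalized, bounded data and a fixed tensor direction, and prove the following: (i) every semidefinite formulation with a data-independent feasible region and error ε has size at least cε^(−μ), where c and μ are positive absolute constants; (ii) size O(nε^(−1/2)) suffices. The lower bound allows arbitrary auxiliary variables and blocks of any order. Hence the required size is exponential in the number of correct digits, although each single instance can be solved in polynomial time.

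**MSC:** 65K05; 90C22; 90C26

**Keywords:** Tensor model; Trust region; Nonlinear equations; Semidefinite formulation; Lower bound

## 1 Introduction

Consider the nonlinear equations

$$S(x)=0,\qquad S:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

At an iterate $x$, a trust-region method minimizes $\|S(x)+Bd\|^2$ over a ball, where $B$ approximates the Jacobian. This subproblem has an exact semidefinite formulation of size $O(n)$, as does every quadratic problem on a ball [13]. Schnabel and Frank [16] enriched the linear model by a tensor term of low rank. Wang and Liu [18] proposed the rank-one subproblem

$$\min\ \tfrac12\big\|S(x)+Bd+\tfrac32(s^Td)^2s\big\|^2,\qquad \|d\|\le\Delta, \tag{1.2}$$

where $s$ is the previous step and $B$ is a positive definite limited-memory BFGS (L-BFGS) matrix. Their convergence analysis takes a global solution of (1.2), while their experiments use a dogleg step. A convex formulation is the natural way to obtain global solutions.

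Some higher-order models do have such formulations. Hildebrand [9] found one for cubics on the two-dimensional sphere. Cartis and Zhu [5] obtained exact sum-of-squares certificates for cubic models with sufficiently strong Euclidean quartic regularization. They also showed that these certificates can fail for separably regularized models of Schnabel's type. That failure concerns one particular relaxation.

For arbitrary formulations, Scheiderer [14] proved that quartic optimization on a ball in three or more variables has no exact semidefinite representation; see [4] for further examples. These theorems give no rate for approximate formulations. The distinction matters: a ball has no exact linear formulation, but it has approximate ones of size $O(n\log(1/\epsilon))$ [2]. The quantitative bounds of [7, 8] concern exact representations, and those of Lee, Raghavendra and Steurer [10] concern combinatorial problems of growing dimension.

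Does (1.2), with only one nonlinear direction, have formulations of size polynomial in $n$ and $\log(1/\epsilon)$? We show that it does not, already for $n=4$, if the feasible region is independent of the data as it is for the classical subproblem. Section 2 defines the formulations. Section 3 proves the lower bound, Sect. 4 gives an upper bound and some consequences, and Sect. 5 concludes.

## 2 Motivation and the semidefinite formulations

Let $s\ne0$. After rotating $s$ to the first axis and rescaling the step and the residual, (1.2) becomes

$$N^*=\min_{\|d\|\le1}N(d),\qquad N(d)=\|g+Bd+d_1^2e_1\|^2 . \tag{2.1}$$

Let $\mathcal M_n$ be the class of these functions with $\|g\|\le2$, $B=B^T$ and $0\prec B\preceq3I$. Write $\mathbb S^k_+$ for the positive semidefinite matrices of order $k$, and $\langle A,X\rangle=\operatorname{tr}(AX)$.

**Definition 2.1** An *$\epsilon$-formulation of size $k$* for $\mathcal M_n$ consists of an intersection $\mathcal S$ of $\mathbb S_+^k$ with an affine space, a point $X(d)\in\mathcal S$ for each $\|d\|\le1$, and an affine function $w_N$ for each $N\in\mathcal M_n$, such that

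$$|w_N(X(d))-N(d)|\le\epsilon,\qquad \inf_{\mathcal S}w_N\ge N^*-\epsilon . \tag{2.2}$$

The value $\inf_{\mathcal S}w_N$ is then within $\epsilon$ of $N^*$. The maps $d\mapsto X(d)$ and $N\mapsto w_N$ are arbitrary and need not be measurable. Moment relaxations, linear and second-order cone formulations, and disjunctions over a fixed partition are all covered.

The obstruction comes from two families of polynomials in the variables $(t,Z,U)$, with parameters $(a,b_0,b_1,c_0,c_1)$. Put $\kappa=10^4$,

$$\varphi=(t-a)^3-(Z-b_0-b_1t)^2,\qquad v=U-c_0-c_1t-b_1Z,$$

and

$$F=\kappa\big[(\varphi+2(t-a)v)^2+v^2\big]+t-a+1,\qquad f=\kappa\varphi^2+t-a+1. \tag{2.3}$$

The curve $\varphi=0$ is a cusp whose axis is an arbitrary nonvertical line. We say that a family has a *$(k,M)$-factorization* if there are matrices $A\in\mathbb S^k_+$, depending only on the parameters, and $X\in\mathbb S^k_+$, depending only on the variables, such that $\langle A,X\rangle$ is within $1/M$ of the value of the polynomial whenever all parameters and variables lie in $[-M,M]$.

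A formulation for $\mathcal M_n$ yields a factorization of $F$. Averaging along a suitable line turns an arbitrary factorization into a sum of squares of polynomials in the transversal variable. We do this first for $U$ and then for $Z$. What remains is a multiplier that must locate the tip of the cusp, and such a multiplier has large rank.

**Remark** Reducing an arbitrary factorization to low-degree sums of squares is the strategy of [10]. Our reduction uses a different mechanism: it iterates the classical half-derivative gain of the Radon transform [12] over several lengths, inside a tube of essentially fixed width. The cusp multiplier is related to Stengle's example [17]. The final determinant argument is the elliptical potential argument, as in [1].

## 3 Lower bound results

We work under the following assumption.

**Assumption i**

(A) $n\ge4$ and $0<\epsilon\le1$.

(B) $\mathcal M_n$ has an $\epsilon$-formulation of size $k$.

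Throughout, $C$ denotes an absolute constant that may change from line to line, and "large" means larger than an absolute constant.

**Lemma 3.1** *Let Assumption i hold. For $N\in\mathcal M_n$ and $\underline N\le N^*$, there is $A\in\mathbb S_+^{k+1}$ such that*

$$|\langle A,X(d)\oplus1\rangle-(N(d)-\underline N)|\le2\epsilon\qquad(\|d\|\le1).$$

*Proof* This is the standard duality argument [8]. Restrict all matrices to the sum of the ranges of the members of $\mathcal S$. There $\mathcal S$ has a positive definite point. Since $w_N-\underline N+\epsilon\ge0$ on $\mathcal S$, strong duality expresses this function on $\mathcal S$ as $\langle A_0,\cdot\rangle+a_0$ with $A_0\succeq0$ and $a_0\ge0$. Take $A=A_0\oplus a_0$. □

**Lemma 3.2** *There is an absolute constant $C_1$ with the following property. If Assumption i holds, $M\ge2$ and $\epsilon\le M^{-C_1}$, then $F$ has a $(k+1,M)$-factorization.*

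*Proof* We construct instances with $n=4$. For $n>4$, pad $g$ and $d$ with zeros and $B$ with an identity block; this does not change $N^*$.

Let $\rho=M^{-C_0}$ with $C_0$ large, and put $\eta=\rho^7$ and $\delta=8\rho^5/\kappa$. In this proof, $O(\rho^j)$ means a quantity bounded by $M^C\rho^j$, with $C$ independent of $C_0$.

*The instances.* Write $d=(-1+\eta^2\tau/2,\ \eta Y)$ with $Y\in\mathbb R^3$. The unit ball becomes

$$\|Y\|^2+\eta^2\tau^2/4\le\tau. \tag{3.1}$$

To the variables $(t,Z,U)$ assign the feasible point

$$Y(t,Z,U)=(1+\rho t,\ \rho^{3/2}Z,\ 1+\rho^2U),\qquad \tau=\|Y\|^2+\eta . \tag{3.2}$$

Given the parameters, put $Z_0=b_0+b_1a$, $U_0=c_0+c_1a+b_1Z_0$ and $Y_0=Y(a,Z_0,U_0)$. Let $\mathbf n$ be the unit vector along $(-\rho c_1,-\rho^{1/2}b_1,1)$. Write $Y_0=m\mathbf e+m'\mathbf n$, where $m>0$ and $\mathbf e$ is a unit vector orthogonal to $\mathbf n$. Then $m,m'=1+O(\rho)$ and

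$$\mathbf e=(1,\rho^{1/2}b_1,0)+O(\rho),\qquad \mathbf n\times\mathbf e=(-\rho^{1/2}b_1,1,\rho^{1/2}b_1)+O(\rho). \tag{3.3}$$

In particular, $m,m'\in[1/2,2]$ and $\|Y_0\|^2\le3$.

For any feasible $(\tau,Y)$, let $\xi_1,\xi_2,\xi_3$ be the coordinates of $Y-Y_0$ in the frame $\mathbf e,\mathbf n\times\mathbf e,\mathbf n$. Define

$$T=\tau-\|Y_0\|^2,\qquad E=\tau-2Y_0^TY+\|Y_0\|^2,\qquad h=T^2-4m^2E .$$

Then

$$E=\tau-\|Y\|^2+\xi_1^2+\xi_2^2+\xi_3^2\ge\xi_1^2,\qquad T=E+2m\xi_1+2m'\xi_3. \tag{3.4}$$

Also $h=\tau^2+\alpha\tau+\beta^TY+\text{const}$, with $\alpha=-2\|Y_0\|^2-4m^2$ and $\beta=8m^2Y_0$. Set

$$B=\begin{pmatrix}2+\alpha\eta^2/2&\eta^3\beta^T/4\\ \eta^3\beta/4&\eta^3(4\rho\,\mathbf n\mathbf n^T+\eta^2I)/4\end{pmatrix},\qquad \mathbf p=\frac{\delta\,\mathbf e}{8m^3\eta}.$$

The Schur complement of the first entry is at least $(\eta^5/4-C\eta^6)I$, so $0\prec B\preceq3I$. Comparing nonconstant terms shows that $g$ can be chosen so that

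$$g+Bd+d_1^2e_1=\frac{\eta^4}{4}\Big(h,\ \ \mathbf p+4\rho\xi_3\mathbf n+\frac\eta2T\beta+\eta^2Y\Big).$$

Evaluation at $d=-e_1$ gives $g=e_1+O(\eta^2)$. Hence $N\in\mathcal M_4$, and

$$\Psi:=16\eta^{-8}N-\|\mathbf p\|^2=h^2+\delta T+\frac{\delta\eta}{4m^3}\mathbf e^TY+\Big\|4\rho\xi_3\mathbf n+\frac\eta2T\beta+\eta^2Y\Big\|^2 .$$

*A lower bound on the whole ball.* If $\tau\ge10$, then $T\ge\sqrt\tau\ge\|Y\|$, so $\Psi\ge0$. If $\tau\le10$, then

$$\Psi=\Phi+O(\rho^7),\qquad \Phi=h^2+16\rho^2\xi_3^2+\delta T .$$

Suppose that $\Phi<0$. Then $T=-\rho x$ with $x>0$, and

$$|h|\le3\rho^3\sqrt{x/\kappa},\qquad|\xi_3|\le\rho^2\sqrt{x/\kappa}.$$

By (3.4), $(T-E-2m'\xi_3)^2\le4m^2E=T^2-h$, so $2|T|(E+2m'\xi_3)\le|h|$. Substituting $4m^2E=T^2-h$ and using $|T|\le3$, we get

$$|T|^3\le11|h|+64|T||\xi_3|.$$

Thus $x^3\le(33+64x)\sqrt x/100$, which forces $x<1$. Therefore $\Phi\ge-\delta\rho=-8\rho^6/\kappa$, and

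$$\frac{\kappa\Psi}{16\rho^6}+1\ge0\quad\text{on the ball}. \tag{3.5}$$

*The values at the points (3.2).* By (3.3),

$$\xi_1=\rho(t-a)+O(\rho^2),\quad \xi_2=\rho^{3/2}(Z-b_0-b_1t)+O(\rho^2),\quad \xi_3=\rho^2v+O(\rho^3).$$

By (3.4), $E=\xi_1^2+\xi_2^2+O(\rho^4)$ and $T=2\rho(t-a)+O(\rho^2)$. Consequently,

$$h=4m\xi_1(E+2m'\xi_3)-4m^2\xi_2^2+O(\rho^4)=4\rho^3\big(\varphi+2(t-a)v\big)+O(\rho^{7/2}).$$

So the left side of (3.5) equals $F+O(\rho^{1/2})$ at these points. It has the form $\kappa\rho^{-62}(N-\underline N)$ with $\underline N\le N^*$. If $\epsilon\le\rho^{63}$, Lemma 3.1 gives a factorization with error $O(\rho^{1/2})\le1/M$. □

For an interval $I$ and an affine function $\ell$, define the tube

$$\mathcal T(I,\ell,R)=\{(t,y):t\in I,\ |y-\ell(t)|\le R\}.$$

For a probability measure $\nu$ on the plane, write $\psi^\nu(u)=\int\psi(t,y+u)\,d\nu(t,y)$. The next lemma is the main step. Its bound is independent of $Q$ and of the size of $\psi$ outside the tube.

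**Lemma 3.3** *Let $V\subset C([0,1]\times\mathbb R)$ be a linear space of dimension at most $r$. Let $Q\ge2$ be an integer and $0<\theta<1$. Let $\ell$ be a random affine function such that adding to it any fixed affine function with coefficients in $[-Q^{14},Q^{14}]$ changes the probability of every event by at most $\theta$. Then, with probability at least $1-2^{15}\theta$, there is a probability measure $\nu$ on $\mathcal T([0,1],\ell,15/Q)$ such that*

$$\|\psi^\nu\|_{C^6[-1,1]}\le C(r/\theta)^{14}\max_{\mathcal T([0,1],\ell,30)}|\psi|\qquad\text{for all }\psi\in V. \tag{3.6}$$

*Proof* For $0\le j\le14$, divide $[0,1]$ into closed intervals of length $Q^{j-14}$, called intervals of level $j$. With the unitary Fourier transform, put

$$\|\phi\|_j^2=\int\min\{1+|\omega|,Q\}^j\,|\hat\phi(\omega)|^2\,d\omega,\qquad \Lambda_j=6(6r/\theta)^j .$$

For $I$ of level $j$, call $(I,\ell)$ *good* if some probability measure $\nu$ on $\mathcal T(I,\ell,j/Q)$ has the following property. For every $\psi\in V$, the function $\psi^\nu$ agrees almost everywhere on $|u|\le16-j$ with some $\phi\in L^2(\mathbb R)$ satisfying

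$$\|\phi\|_j\le\Lambda_j\max_{\mathcal T(I,\ell,16+j)}|\psi| .$$

By weak compactness, the good lines form a closed set. Let $p_j$ be the largest probability that $(I,\ell)$ is not good, over all $I$ of level $j$. A point mass and extension by zero show that $p_0=0$.

Fix $I$ of level $j+1$, with left endpoint $t_I$ and consecutive subintervals $I_0,\dots,I_{Q-1}$ of level $j$. Fix $\ell$ such that $J=\{i:(I_i,\ell)\text{ is good}\}$ has at least $Q/2$ members, and let $\nu_i$ be the corresponding measures. For $x\in[0,1]$, put

$$\ell_x(t)=\ell(t)+x(t-t_I)/|I|.$$

Shift $\nu_i$ by $xi/Q$ in the $y$ direction, and let $\nu^x$ be the average of the shifted measures over $i\in J$. It is supported on $\mathcal T(I,\ell_x,(j+1)/Q)$.

Choose an Auerbach basis for the restrictions of $V$ to $\mathcal T_0=\mathcal T(I,\ell,16+j)$. This is a list of at most $r$ functions $\psi_l\in V$ with $\max_{\mathcal T_0}|\psi_l|=1$, such that each $\psi\in V$ is on $\mathcal T_0$ a combination of them with coefficients bounded by $\max_{\mathcal T_0}|\psi|$. Let $\phi_{l,i}$ be the extension of $\psi_l^{\nu_i}$, so that $\|\phi_{l,i}\|_j\le\Lambda_j$. For $|u|\le15-j$, the function $\psi_l^{\nu^x}$ agrees with

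$$\phi_l^x(u)=\frac1{|J|}\sum_{i\in J}\phi_{l,i}(u+xi/Q).$$

The Montgomery–Vaughan inequality [11] states that

$$\int_0^1\Big|\sum_i z_ie^{\mathrm i\lambda_ix}\Big|^2dx\le(1+2\pi/\sigma)\sum_i|z_i|^2$$

whenever the real numbers $\lambda_i$ are at least $\sigma$ apart. Together with the Cauchy–Schwarz inequality, it gives

$$\int_0^1|\widehat{\phi_l^x}(\omega)|^2dx\le\min\Big\{1,\frac2Q+\frac{4\pi}{|\omega|}\Big\}\frac1{|J|}\sum_{i\in J}|\widehat{\phi_{l,i}}(\omega)|^2 .$$

The product of this minimum with $\min\{1+|\omega|,Q\}$ is at most $28$. Hence $\int_0^1\|\phi_l^x\|_{j+1}^2dx\le28\Lambda_j^2$. By Markov's inequality,

$$\sum_l\|\phi_l^x\|_{j+1}\le\Lambda_{j+1}$$

outside a set of $x$ of measure at most $\theta$. For the remaining $x$, the pair $(I,\ell_x)$ is good. Indeed, $\psi^{\nu^x}$ on $|u|\le15-j$ depends only on $\psi|_{\mathcal T_0}$, and $\mathcal T_0\subset\mathcal T(I,\ell_x,17+j)$.

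Now let $\ell$ be random, and let $x$ be uniform and independent of $\ell$. The event $|J|<Q/2$ has probability at most $2p_j$. So $(I,\ell_x)$ fails to be good with probability at most $2p_j+\theta$. The hypothesis on $\ell$ gives $p_{j+1}\le2p_j+2\theta$, and therefore $p_{14}\le2^{15}\theta$.

Finally, take a good pair of level $14$. Convolve its measure in $y$ with a fixed smooth probability density rescaled to $[-1/Q,1/Q]$. This multiplies $\hat\phi$ by a function bounded by $C(1+|\omega|/Q)^{-7}$. Since

$$1+|\omega|\le\min\{1+|\omega|,Q\}(1+|\omega|/Q),$$

the convolved function has $H^7$ norm at most $C\|\phi\|_{14}$. The embedding $H^7(\mathbb R)\subset C^6(\mathbb R)$ gives (3.6). □

**Lemma 3.4** *Let $L\ge k$ be a large integer. Consider at most $L$ arbitrary maps $X_i:I_i\times\mathbb R\to\mathbb S_+^k$, where each $I_i\subset[-L,L]$ is a closed interval of length $L^{-100}$. Then there are an affine function $\ell$ with coefficients in $[0,L^{600}]$ and matrix polynomials $R_i(u)$, with $k$ rows and degree at most three, that have the following property.*

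*Suppose that $A\succeq0$, that $P$ is a polynomial of degree at most four with coefficients in $[-L,L]$, and that*

$$|\langle A,X_i(t,\ell(t)+u)\rangle-P(u)|\le1/L\qquad(t\in I_i,\ |u|\le L^{31}). \tag{3.7}$$

*Then every coefficient of $\langle A,R_i(u)R_i(u)^T\rangle-P(u)$ has modulus at most $C/L$.*

*Proof* Let $\tilde X_i$ be the bilinear interpolant of $X_i$ on a rectangular grid. Choose the grid so fine that $y-\ell(t)$ varies by at most $L^{-2}$ on each cell, for every $\ell$ with coefficients in $[0,L^{600}]$. The map $\tilde X_i$ is continuous and takes values in $\mathbb S^k_+$.

Put $H=L^{30}$, $Q=L^{32}$ and $\theta=L^{-2}$. Choose the coefficients of $\ell$ independently and uniformly in $[0,L^{600}]$. Rescale $I_i$ to $[0,1]$, divide $y$ by $H$, and apply Lemma 3.3 to the span of the entries of $\tilde X_i$, with $r=L^2$. Its hypothesis holds, because in the original coordinates the perturbations have coefficients at most $2HQ^{14}L^{101}=2L^{579}$. Since $2^{15}\theta L<1$, one line $\ell$ works for every $i$.

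Fix $i$ and drop the index. Put $\mathcal T=\mathcal T(I,\ell,30H)$ and $W(u)=\tilde X^\nu(u)\succeq0$. Here $\nu$ is supported on $\mathcal T(I,\ell,15L^{-2})$.

Among the values of $\tilde X$ on $\mathcal T$, choose a basis of their span with maximal volume, and let $G$ be the sum of its at most $L^2$ members. By Cramer's rule, every value is a combination of the basis with coefficients in $[-1,1]$. Hence $\tilde X\preceq G$ on $\mathcal T$. Applying (3.6) to the functions $z^T\tilde Xz$ gives

$$\pm W^{(j)}(u)\preceq\Lambda H^{-j}G\qquad(0\le j\le6,\ |u|\le H),\qquad\Lambda=CL^{56}.$$

Define

$$\Pi(u)=\sum_{j=0}^5W^{(j)}(0)\frac{u^j}{j!}+3\Lambda(u/H)^6G .$$

For $|u|\le H$, Taylor's theorem gives

$$0\preceq\Pi(u)-W(u)\preceq4\Lambda(u/H)^6G. \tag{3.8}$$

For $|u|\ge H$, we have $\Pi(u)\succeq(3-e)\Lambda(u/H)^6G$. So $\Pi$ is positive semidefinite on $\mathbb R$. Every real symmetric univariate matrix polynomial with this property equals $RR^T$ for a real matrix polynomial $R$ [6]. The diagonal entries show that $\deg R\le3$. This $R$ does not depend on $A$ or $P$.

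Now assume (3.7). Then $\langle A,G\rangle\le CL^3H^4$. For $|u|\le1$, the number $\langle A,W(u)\rangle$ is within $1/L$ of an average of values $P(u')$ with $|u'-u|\le16L^{-2}$. Together with (3.8), this gives

$$|\langle A,\Pi(u)\rangle-P(u)|\le C/L+CL^{59}H^{-2}\le C/L\qquad(|u|\le1).$$

All norms on the polynomials of degree at most six are equivalent, so the coefficients obey a bound of the same form. □

When we apply Lemma 3.4 to a factorization, we extend $X$ by zero outside its domain. The points in (3.7) have coordinates at most $L^{602}$ in modulus, and in both applications they lie inside the domain.

**Lemma 3.5** *Let $M\ge k$ be a large integer. If $F$ has a $(k,M^{13000})$-factorization, then $f$ has a $(4k,M)$-factorization.*

*Proof* Put $L=M^{21}$. Let $(t_i,Z_i)$ run through the grid of mesh $M^{-9}$ in $[-M,M]^2$, which has at most $L$ points. Apply Lemma 3.4 to

$$X_i(t,U)=X(t,Z_i,U),\qquad I_i=[t_i,t_i+L^{-100}].$$

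Fix $c_0,c_1$ to be the coefficients of the resulting line $\ell$.

For $a,b_0,b_1\in[-M,M]$, let $A$ be the matrix of the parameters $(a,b_0,b_1,c_0,c_1)$. On substituting $Z=Z_i$ and $U=\ell(t)+u$, we get $v=u-b_1Z_i$, so $c_0$ and $c_1$ disappear from $F$. The polynomial $P(u)=F(t_i,Z_i,\ell(t_i)+u)$ has coefficients bounded by $CM^8\le L$. For $|u|\le L^{31}$, the derivative of $F(t,Z_i,\ell(t)+u)$ in $t$ is bounded by $L^{63}$ on $I_i$. Thus (3.7) holds.

Since $P(b_1Z_i)=f(t_i,Z_i)$, we obtain

$$|\langle A,R_i(b_1Z_i)R_i(b_1Z_i)^T\rangle-f(t_i,Z_i)|\le CM^{12}/L .$$

Write $R_i(u)=\sum_{l=0}^3R_{i,l}u^l$. Let $\mathcal R_i$ be the vertical stack of the four matrices $Z_i^lR_{i,l}$, and let $D=(I,\ b_1I,\ b_1^2I,\ b_1^3I)$. The inner product above equals $\langle D^TAD,\mathcal R_i\mathcal R_i^T\rangle$. This separates the parameters from the variables, with positive semidefinite matrices of order $4k$.

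For a general $(t,Z)$, use a nearest grid point. Since $\|\nabla f\|\le CM^7$, the total error is at most $CM^{-2}\le1/M$. □

**Lemma 3.6** *For large $k$, the family $f$ has no $(k,k^{37000})$-factorization.*

*Proof* Suppose that it has one. Put $q=k^3$, $L=q^{20}$ and

$$t_j=jq,\qquad a_i=iq+3,\qquad \varrho_{ij}=(t_j-a_i)^3\qquad(1\le i,j\le q).$$

Then $|\varrho_{ij}|\le q^6$. Apply Lemma 3.4 to $X$ on the intervals $[t_j,t_j+L^{-100}]$. Fix $b_0,b_1$ to be the coefficients of the resulting line, and let $A_i$ be the matrix of $(a_i,b_0,b_1)$. As in Lemma 3.5, condition (3.7) holds on the $j$th interval for $A_i$ and

$$P_{ij}(u)=\kappa(\varrho_{ij}-u^2)^2+t_j-a_i+1,$$

whose coefficients are bounded by $Cq^{12}$.

Write $R_j(u)=\sum_lR_{j,l}u^l$. In the Frobenius norm, the even part of $\langle A_i,R_j(u)R_j(u)^T\rangle$ is

$$\|A_i^{1/2}(R_{j,0}+u^2R_{j,2})\|^2+u^2\|A_i^{1/2}(R_{j,1}+u^2R_{j,3})\|^2 .$$

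This is a cubic in $u^2$, and its coefficients are within $C/L$ of those of $P_{ij}$. Replace $u^2$ by the real number $\varrho_{ij}$, which may be negative. The first term stays nonnegative, and the error is at most $Cq^{18}/L\le1$. Hence

$$\varrho_{ij}\lambda_{ij}\le t_j-a_i+2,\qquad \lambda_{ij}:=\|A_i^{1/2}(R_{j,1}+\varrho_{ij}R_{j,3})\|^2 .$$

Moreover, $\|A_i^{1/2}R_j(u)\|^2\le Cq^{12}$ on $[-1,1]$, so $\|A_i^{1/2}R_{j,l}\|\le Cq^6$. It follows that

$$\lambda_{jj}\ge\frac1{27},\qquad \lambda_{ij}\le\frac2{q^2}\ \ (j>i),\qquad 0\le\lambda_{ij}\le Cq^{24}. \tag{3.9}$$

On the other hand, $\lambda_{ij}=\sum_{l=0}^6\langle a_i^lA_i,K_{j,l}\rangle$ for matrices $K_{j,l}$ of order $k$ that do not depend on $i$. So the matrix $(\lambda_{ij})$ has rank $r\le7k^2$. Write $\lambda_{ij}=y_i^Tz_j$, where the $z_j$ span $\mathbb R^r$, and put

$$G_j=q^{-50}\sum_{l=1}^qz_lz_l^T+\sum_{l>j}z_lz_l^T\succ0\qquad(0\le j\le q).$$

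By (3.9), for $1\le j\le q$,

$$y_j^TG_jy_j\le C/q\le(y_j^Tz_j)^2.$$

The Cauchy–Schwarz inequality gives $z_j^TG_j^{-1}z_j\ge1$, so $\det G_{j-1}\ge2\det G_j$. Since $G_0=(1+q^{50})G_q$, we conclude that

$$2^{k^3}\le(1+k^{150})^{7k^2},$$

which is false for large $k$. □

**Theorem 3.7** *There are absolute constants $c,\mu>0$ such that, for $n\ge4$ and $0<\epsilon\le1$, every $\epsilon$-formulation for $\mathcal M_n$ has size*

$$k\ge c\,\epsilon^{-\mu}.$$

*Proof* Let $k'=\max\{k+1,k_0\}$ with $k_0$ a large absolute integer, and put $M=(4k')^{37000}$. Suppose that $\epsilon\le M^{-13000C_1}$. By Lemma 3.2, after padding with zeros, $F$ has a $(k',M^{13000})$-factorization. By Lemma 3.5, $f$ has a $(4k',M)$-factorization, contrary to Lemma 3.6. Hence $\epsilon>(4k')^{-C}$, which proves the claim. □

## 4 An upper bound and consequences

### 4.1 Construction

Discretizing the tensor direction gives a formulation whose size is a power of $1/\epsilon$.

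**Theorem 4.1** *For $n\ge2$ and $0<\epsilon\le1$, the class $\mathcal M_n$ has an $\epsilon$-formulation of size at most $13(n+1)\epsilon^{-1/2}$.*

*Proof* Write $d=(\cos\phi,\ z\sin\phi)$ with $0\le\phi\le\pi$ and $\|z\|\le1$. The residual in (2.1) and its first two derivatives in $\phi$ have norms at most $6$, $4$ and $5$. Hence $|\partial_\phi^2N|\le92$.

Put $q=\lceil11\epsilon^{-1/2}\rceil$. At $\phi_j=j\pi/q$, $0\le j\le q$, the model is a quadratic

$$N_j(z)=z^TD_jz+2l_j^Tz+\gamma_j,\qquad D_j\succeq0.$$

Take the constraints

$$\begin{pmatrix}\lambda_j&z_j^T\\z_j&W_j\end{pmatrix}\succeq0,\qquad\lambda_j-\operatorname{tr}W_j\ge0,\qquad\sum_j\lambda_j=1,$$

which have total size $(q+1)(n+1)$, and the objective

$$w_N=\sum_j\big(\langle D_j,W_j\rangle+2l_j^Tz_j+\gamma_j\lambda_j\big).$$

Blocks with $\lambda_j=0$ vanish. For the others, $W_j\succeq z_jz_j^T/\lambda_j$ and $\|z_j/\lambda_j\|\le1$. Thus $w_N\ge\sum_{\lambda_j>0}\lambda_jN_j(z_j/\lambda_j)\ge N^*$.

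To define $X(d)$, let the $\lambda_j$ be the weights of piecewise linear interpolation at $\phi$, and put $z_j=\lambda_jz$ and $W_j=\lambda_jzz^T$. The interpolation error is at most $92\pi^2/(8q^2)\le\epsilon$. □

### 4.2 Discussion

(i) *A fixed convex body.* The set

$$\operatorname{conv}\{(d,\ dd^T,\ d_1^2d,\ d_1^4):d\in\mathbb R^4,\ \|d\|\le1\}\subset\mathbb R^{19}$$

is compact and semialgebraic. Each $N\in\mathcal M_4$ is an affine function of these coordinates with bounded coefficients. By Theorem 3.7, a projected spectrahedron within Hausdorff distance $\epsilon$ of this set needs matrices of order $\Omega(\epsilon^{-\mu})$. The theorem also applies to every class of models containing $\mathcal M_4$. These include the trust-region versions of the one-step models of [15, 16], and quartics on the four-dimensional ball, for which [14] excludes only exact formulations.

(ii) *Single instances are easy.* With $u=d_1^2$ and the redundant constraint $\|d\|^2+u^2\le2$, problem (2.1) has a quadratic objective and a fixed number of quadratic constraints, one of them strictly convex. For rational data, Bienstock's algorithm [3] solves such problems to feasibility and optimality tolerance $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. Theorem 3.7 therefore separates semidefinite formulations from general algorithms.

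(iii) *The L-BFGS structure does not help.* The matrices in Lemma 3.2 differ from the identity only in their leading $4\times4$ block. Choose a $B$-conjugate basis $s^{(1)},\dots,s^{(4)}$ of the corresponding coordinate space, with $s^{(4)}=(2/3)^{1/3}e_1$. The BFGS updates with the pairs $(s^{(j)},Bs^{(j)})$ turn $I$ into $B$, and the last step gives the tensor term $d_1^2e_1$. So the bound holds for L-BFGS matrices with memory four. These matrices are ill-conditioned, and we do not claim that the pairs occur along a run of the algorithm of [18].

## 5 Conclusions

We studied semidefinite formulations of the normalized rank-one tensor trust-region model in which the feasible region is independent of the data. The results are as follows.

(1) For every fixed $n\ge4$, the least size needed for error $\epsilon$ is $\epsilon^{-\Theta(1)}$. In particular, there is no exact formulation, and none of size polynomial in $n$ and $\log(1/\epsilon)$.

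(2) Discretizing the tensor direction is optimal up to the value of the exponent.

The exponent $\mu$ given by our proof is very small, and we have not tried to optimize it. The best exponent, the dimensions $n=2,3$, and the case of uniformly well-conditioned $B$ are not settled here.
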